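# The Delay-Outage Limit of Noise-Limited Edge Networks with Linearly Coded Datasets and Polynomial Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noise-limited Poisson network with joint caching, computing, and communication (3C), a dataset with $t$ reachable copies on average is missed with probability $e^{-t}$. We ask whether this law is a limit of the network or only of uncoded caching. Each base station independently caches linear combinations of long datasets and runs the requested task on them, and the user combines the replies of all reachable base stations. For exact computation of polynomial tasks of degree $d$, we show that $e^{-t}$ is replaced by a function that equals $e^{-t}$ up to $t=d-1$ and then follows its tangent to zero at $t=d$. The resulting outage bound holds for every code of this kind, every popularity distribution, and task-dependent degrees. Over the reals and for bounded degrees, a mixture of replication and Lagrange coding attains it as the cache size and the mean number of reachable base stations grow. For Zipf requests and a common degree, we obtain the limiting optimum in closed form.

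## I. Introduction

Edge services such as inference and rendering apply a computation to a large stored dataset under a deadline. A request succeeds only if storage, processing, and a good enough link are available together.

Lee and Molisch [1] quantified this coupling for a noise-limited Poisson network. Suppose each base station (BS) caches $S$ of $M$ datasets, and a user can reach $\kappa'$ BSs on average within the deadline. For Zipf factor $\gamma<1$, they found that in the main regime of interest the optimal outage probability is $(1-\gamma)e^{\gamma}e^{-\kappa_{\rm T}}$, where $\kappa_{\rm T}=\kappa'S/M$.

In that model the task enters only through its running time and its input and output sizes, and datasets are cached uncoded. For content delivery, erasure coding would remove the exponential tail. For computing this is less clear, because a BS must process what it stores and the user sees only the results. This raises the question studied here: *when is the exponential law optimal if datasets may be coded, and how does the answer depend on the task?*

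### A. Literature Review

Randomized caching in Poisson networks was optimized in [2], and in [3] for noise-limited fading channels. The 3C analysis of [1] was carried over to interference-limited networks in [4]. Coded placement in Poisson networks has been analyzed for content delivery, e.g., in [5].

Our storage and computing model is that of Lagrange coded computing [6]. That scheme evaluates a degree-$d$ polynomial on $K$ datasets from any $d(K-1)+1$ replies. It was proved in [6] that, for multilinear tasks and linear encoding, the better of this scheme and replication tolerates the most stragglers. This converse concerns recovery of *all* results under *worst-case* erasures. Deadlines were added in [7], schemes for partial recovery were designed in [8], and approximation error under random stragglers was analyzed in [9]. For data recovery with iterative decoding, Sanghavi [10] showed that uncoded symbols are optimal when at most half of the inputs are wanted.

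To our knowledge, no earlier result determines the best failure probabilities of individual nonlinear tasks under random availability. Our converse uses two known tools. One is Kneser's theorem for products of codes, due to Mirandola and Zémor [11], of which we prove the relative form we need. The other is the Harris inequality [13].

### B. Contributions

Assume that caches are drawn independently, that BSs run the task on linear combinations of whole datasets, and that recovery is exact for all polynomial tasks of the given degree. Sec. II gives the full model. We obtain the following results.

- We prove one inequality constraining the outage probabilities of all tasks under any code and decoder (Theorem 1). It needs no asymptotics.
- The optimal uncoded policy of [1] is exactly optimal among coded policies whenever it gives each dataset at most $d-1$ reachable copies on average (Corollary 1.2).
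- Over the reals and for bounded degrees, the resulting bound on the average outage is tight as $S,\kappa'\to\infty$, uniformly in the library size and the popularities (Theorem 2 and Corollary 2.1).
- For Zipf requests and a common degree $d$, we find the limiting optimum (Theorem 3). For $\gamma<1$, it is zero exactly when $\kappa_{\rm T}\ge d$.
- This threshold persists under arbitrary linear storage and arbitrary processing at the BSs, provided the user adds the replies (Theorem 4).

### C. Paper Organization

Sec. II describes the model, and Sec. III derives the optimal coded policy. Sec. IV gives the delay-outage analysis and an extension. Sec. V concludes. Proofs are in the appendices, with three lemmas collected in Appendix F.

## II. Edge Network Model

We keep the radio model of [1]. The BSs form a Poisson point process of density $\lambda$, with pathloss exponent $\alpha$, independent Nakagami-$m_{\rm D}$ fading, and mean SNR $\eta$ at unit distance. A task exchanges $F$ bits in total over bandwidth $B$ and takes time $D_{\rm c}$ to compute. To meet a deadline $D>D_{\rm c}$, a link needs spectral efficiency $\rho=F/(B(D-D_{\rm c}))$. We call a BS *reachable* if its link supports $\rho$. By the marking theorem, the number $N$ of reachable BSs is Poisson with mean

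$$
\kappa'=\kappa\Big(\frac{\eta}{2^{\rho}-1}\Big)^{\delta},\qquad \kappa=\pi\lambda\frac{\Gamma(\delta+m_{\rm D})}{m_{\rm D}^{\delta}\Gamma(m_{\rm D})},\qquad \delta=\frac2\alpha. \tag{1}
$$

Unlike in [1], the user may use all reachable BSs in parallel, each with its own bandwidth and computing allocation. Decoding time is neglected and arithmetic is exact.

The datasets are $W_1,\dots,W_M\in\mathbb F^L$, where $\mathbb F$ is $\mathbb R$ or a finite field and $L\ge M$. Task $f$ is requested with probability $P_r(f)>0$. It asks for $g(W_f)$, where $g$ is a polynomial of degree at most $d_f\ge1$ that may depend on the user's input. For example, a matrix-vector product has degree one in the stored matrix, and a least-squares gradient has degree two in the stored data. Write $\bar d=\max_f d_f$.

A *coded policy* is a probability distribution on lists of at most $S\le M$ nonzero vectors in $\mathbb F^M$. Each BS draws its list independently of all other BSs, locations, and channels. For each vector $a$ in the list, it stores the item $W_a=\sum_h a_hW_h$. Uncoded caching uses only the unit vectors $e_1,\dots,e_M$.

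A reachable BS replies with values $g(W_a)$. Our converse lets it return all $S$ values at no cost, while our scheme uses at most one value per BS. Let $A$ be the list of all vectors held by reachable BSs, with multiplicity. Task $f$ is *served* if, for every $g$ of degree at most $d_f$, the values $(g(W_a))_{a\in A}$ determine $g(W_f)$ whatever the library is. The decoder knows $A$ and $g$ and need not be linear.

Let $P_o(f)$ be the probability that task $f$ is not served, and let $P_o=\sum_fP_r(f)P_o(f)$. We write $P_o^*$ for the infimum of $P_o$ over coded policies. An uncoded policy with caching probabilities $P_c(f)$ has $P_o(f)=e^{-\kappa'P_c(f)}$, as in [1].

*Proposition 1:* If task $f$ is served, then

$$
e_f^{\otimes d_f}\in\operatorname{span}\{a^{\otimes d_f}:a\in A\}. \tag{2}
$$

If $L\ge d_fM^{d_f}$, there is one fixed polynomial $g$ of degree $d_f$ whose recovery already forces (2), for every $A$.

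*Proof:* See Appendix A.

Thus, for long datasets, our converse also holds for a single fixed task.

## III. Optimal Coded Caching Policy

Define

$$
\phi_d(t)=\begin{cases}e^{-t},&0\le t\le d-1,\\ e^{-(d-1)}(d-t),&d-1\le t\le d,\\ 0,&t\ge d.\end{cases} \tag{3}
$$

Its inverse on $[0,d]$ is

$$
\psi_d(o)=\begin{cases}\log(1/o),&e^{-(d-1)}\le o\le1,\\ d-e^{d-1}o,&0\le o\le e^{-(d-1)}.\end{cases} \tag{4}
$$

Both functions are convex and nonincreasing, and $\psi_d(o)\le\min\{d,\log(1/o)\}$. Our main result says that outage probability $o$ for a degree-$d$ task costs at least $\psi_d(o)$ of the $\kappa'S$ items that a user can reach on average.

*Theorem 1:* For all $M$, $S$, $\kappa'$, and $d_1,\dots,d_M$, every coded policy satisfies

$$
\sum_{f=1}^M\psi_{d_f}\big(P_o(f)\big)\le\kappa'S. \tag{5}
$$

*Proof:* See Appendix B.

A count of items alone cannot prove (5). Two Lagrange-coded datasets are served by $d+1$ items, which is about half the price $\psi_d(0)=d$ per dataset. The proof shows that each group of mutually dependent items saves at most $d-1$. It then shows that, under Poisson availability, this saving is offset by outages and redundant items.

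To pass to the average outage, define

$$
\Phi(T)=\min\Big\{\sum_fP_r(f)\phi_{d_f}(t_f):\ t_f\ge0,\ \sum_ft_f\le T\Big\}. \tag{6}
$$

*Corollary 1.1:* $P_o^*\ge\Phi(\kappa'S)$.

*Corollary 1.2:* Let $P_c^*$ be the optimal uncoded policy. If $\kappa'P_c^*(f)\le d_f-1$ for every $f$, then $P_c^*$ is optimal among all coded policies. In particular, for uniform requests, a common degree $d$, and $\kappa_{\rm T}\le d-1$, we have $P_o^*=e^{-\kappa_{\rm T}}$ exactly.

*Proof:* See Appendix B for both corollaries.

The next theorem gives the matching scheme.

*Theorem 2:* Let $\mathbb F=\mathbb R$, $\kappa'\ge\bar d$, and $0<\epsilon<1$. Suppose $T=(1-\epsilon)\kappa'(S-\bar d)-1\ge0$. There is a coded policy, in which each BS evaluates the task at most once per request, with

$$
P_o\le\Phi(T)+e^{-\epsilon^2\kappa'/2}. \tag{7}
$$

Over a field with $q\ge M$ elements, the same holds with the additional term $\kappa'^2/(2q)$.

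*Corollary 2.1:* For $\mathbb F=\mathbb R$, $\kappa'\ge\max\{3,\bar d\}$, and any $M$ and $P_r$,

$$
0\le P_o^*-\Phi(\kappa'S)\le\frac{\bar d}{S}+3\sqrt{\frac{\log\kappa'}{\kappa'}}. \tag{8}
$$

*Proof:* See Appendix C for both statements.

The policy is read off from (6). For a water level $\zeta>0$, the quantity $P_r(f)\phi_{d_f}(t)+\zeta t$ is minimized at

$$
t_f=\begin{cases}d_f,&P_r(f)\ge\zeta e^{d_f-1},\\ \big[\log(P_r(f)/\zeta)\big]^+,&\text{otherwise.}\end{cases} \tag{9}
$$

Datasets in the first case are Lagrange coded. The others are cached uncoded with probability $t_f/\kappa'$, as in the water-filling policy of [1].

## IV. Delay-Outage Analysis

### A. Main Results

Let $P_r(f)=f^{-\gamma}/H$, where $H=\sum_{m=1}^M m^{-\gamma}$, and let all tasks have the same fixed degree $d$. Put

$$
\beta=e^{-(d-1)/\gamma},\qquad b=\gamma+(1-\gamma)\beta .
$$

*Theorem 3:* Let $\mathbb F=\mathbb R$, $\gamma>0$, and $\gamma\ne1$. Let $M,S,\kappa'\to\infty$ with $\kappa'S/M\to\kappa_{\rm T}\in(0,\infty)$. If $\gamma>1$, assume also that $\kappa'/\log M\to\infty$. Then $HM^{\gamma-1}P_o^*\to u(\kappa_{\rm T})$, where

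$$
u(\kappa_{\rm T})=\begin{cases}\dfrac{1-b^{\gamma}\kappa_{\rm T}^{1-\gamma}}{1-\gamma},&\kappa_{\rm T}\le b,\\[2mm] (1-\xi)\,e^{(1-\gamma)\xi}\,e^{\gamma-\kappa_{\rm T}},&b\le\kappa_{\rm T}\le d,\\[1mm] 0,&\kappa_{\rm T}\ge d,\end{cases} \tag{10}
$$

and $\xi\in[\beta,1]$ is the unique solution of

$$
\kappa_{\rm T}=d-1+\gamma+(1-\gamma)\xi+\gamma\log\xi. \tag{11}
$$

In particular, for $\gamma<1$ we have $P_o^*\to(1-\gamma)u(\kappa_{\rm T})$.

*Proof:* See Appendix D.

### B. Interpretations and Insights

Consider $\gamma<1$ and $b\le\kappa_{\rm T}\le d$. The limiting optimum is

$$
\underbrace{(1-\gamma)e^{\gamma}e^{-\kappa_{\rm T}}}_{\text{uncoded law of [1]}}\ \cdot\ (1-\xi)e^{(1-\gamma)\xi},
$$

where $\xi$ is the fraction of the library that is coded. This fraction is exponentially small in $d-\kappa_{\rm T}$, so coding gains little until $\kappa_{\rm T}$ approaches the degree. The following values are computed from (10) with $\gamma=0.6$ and $d=4$.

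| $\kappa_{\rm T}$ | coded fraction $\xi$ | uncoded optimum | coded optimum |
|---|---|---|---|
| 2 | 0.07 | 0.099 | 0.095 |
| 3 | 0.30 | 0.036 | 0.029 |
| 3.9 | 0.90 | 0.015 | 0.0021 |
| 4 | 1 | 0.013 | 0 |

To express this as a delay, invert (1):

$$
D=D_{\rm c}+\frac{F}{B\log_2\!\Big(1+\eta\big(\frac{\kappa S}{M\kappa_{\rm T}}\big)^{\alpha/2}\Big)}. \tag{12}
$$

Under the uncoded law, a target outage $P_o$ requires $\kappa_{\rm T}=\log((1-\gamma)e^\gamma/P_o)$. This grows without bound as the target tightens, which gives the delay-outage tradeoff of [1]. With coding, and in the limit of Theorem 3, every target is met at $\kappa_{\rm T}=d$, and no smaller value meets all targets.

*Remark 1:* Computing therefore enters the delay twice. Its running time adds $D_{\rm c}$, and its degree lowers the effective SNR needed for vanishing outage by the factor $d^{\alpha/2}$ in (12). At finite $\kappa'$, the floor $P_o\ge e^{-\kappa'}$ remains.

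### C. Extended Analysis for General Linear Storage

One might split datasets into pieces, or let a BS run a different program from $g$. In the *general linear model*, each BS independently draws and stores at most $SL$ linear combinations of the $ML$ library symbols. Its reply is an arbitrary function of what it stores. This function may depend on the request and on the coefficients of all reachable caches. The user adds the replies. Task $f$ is served if, for every scalar $g$ of degree at most $d$, the sum can be made equal to $g(W_f)$ for all libraries.

*Theorem 4:* Let $\mathbb F$ have characteristic zero or greater than $d$. In the general linear model with common degree $d$,

$$
\Big(1-\frac1e\Big)\sum_f\psi_d\big(P_o(f)\big)\le\sum_f d\big(1-P_o(f)^{1/d}\big)\le\kappa'S. \tag{13}
$$

For Zipf requests with $\gamma<1$, it follows that $P_o\ge(1-\gamma)\big([1-\kappa_{\rm T}/d]^+\big)^d$.

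*Proof:* See Appendix E.

Interpolation is linear, so the scheme of Theorem 2 belongs to this model. Hence, for $\gamma<1$, the threshold for vanishing outage is still $\kappa_{\rm T}=d$. Below the threshold, (13) relaxes (5) by at most the factor $e/(e-1)$. We do not know whether (5) itself holds in the general linear model.

## V. Conclusions

For independently drawn linear caches on which BSs evaluate polynomial tasks, we determined the optimal outage probability in the limit of large caches and many reachable BSs. The uncoded law $e^{-t}$ is replaced by $\phi_d(t)$. Replication is optimal up to $d-1$ reachable copies per dataset, and one more unit of reachable storage removes the outage. Nonlinear storage and approximate computation lie outside these results.

## Appendix A: Proof of Proposition 1

Write $d=d_f$ and suppose that (2) fails. Then some linear functional $c$ vanishes on $a^{\otimes d}$ for all $a\in A$ and has $c(e_f^{\otimes d})\ne0$.

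Let $W_h$ be the $h$th unit vector of $\mathbb F^L$, and let $g(w)=c((w_1,\dots,w_M)^{\otimes d})$. Then $g(W_a)=c(a^{\otimes d})$ for every $a$. All replies are zero, but $g(W_f)\ne0$. The zero library gives the same replies and the answer zero, so task $f$ is not served.

For the second claim, index $dM^d$ symbols by pairs $(\mathbf h,i)\in[M]^d\times[d]$, and fix

$$
g(w)=\sum_{\mathbf h}\prod_{i=1}^dw_{\mathbf h,i}.
$$

Write $c(a^{\otimes d})=\sum_{\mathbf h}c_{\mathbf h}a_{h_1}\cdots a_{h_d}$. Set symbol $(\mathbf h,i)$ of $W_k$ to $\mathbf 1[k=h_i]$, multiplied by $c_{\mathbf h}$ when $i=1$. Again $g(W_a)=c(a^{\otimes d})$, and the same argument applies. ∎

## Appendix B: Proof of Theorem 1 and Its Corollaries

**Notation.** For lists $X,Y$ of nonzero vectors, let

$$
\langle X\rangle_j=\operatorname{span}\{a^{\otimes j}:a\in X\},\qquad r_j(X)=\dim\langle X\rangle_j,\qquad r_j(X\mid Y)=r_j(X\cup Y)-r_j(Y).
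$$

Relabel the tasks so that $d_1\ge\dots\ge d_M$. The *level* of a vector is the index of its first nonzero coordinate. Let $A_f$, $A_{\ge f}$, and $A_{>f}$ be the sublists of $A$ with level equal to, at least, and greater than $f$.

A *representation of $f$* is a coefficient vector $(c_a)_{a\in A}$ with $\sum_ac_aa^{\otimes d_f}=e_f^{\otimes d_f}$. It is *minimal* if the tensors in its support are linearly independent. Define three events:

- $\mathcal U_f$: $f$ has a representation.
- $\mathcal V_f$: $f$ has a representation supported on $A_{\ge f}$.
- $\mathcal I_f$: $f$ has a minimal representation whose support contains a vector of level less than $f$.

A representation of smallest support is minimal, so $\mathcal U_f=\mathcal V_f\cup\mathcal I_f$. Put

$$
o_f=\mathbb P[\mathcal U_f^c],\qquad y_f=\mathbb P[\mathcal V_f^c],\qquad p_f=\mathbb P[\mathcal I_f].
$$

Then $y_f\ge e^{-\kappa'}>0$, and $P_o(f)\ge o_f$ by Proposition 1.

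The reachable caches form a Poisson process. An event is *increasing* if adding BSs preserves it, and all three events above are increasing. The Harris inequality [13, Thm. 20.4] states that increasing events of a Poisson process are positively correlated. The same holds for their complements, and by induction for finite intersections of their complements.

**Proof of Theorem 1.** Split the number of level-$f$ items into a rank and a redundancy:

$$
|A_f|=r_{d_f}(A_f\mid A_{>f})+R_f .
$$

Lemmas 2 and 3 of Appendix F give

$$
\sum_fr_{d_f}(A_f\mid A_{>f})\ge\sum_f\big(\mathbf 1_{\mathcal U_f}+(d_f-1)\mathbf 1_{\mathcal I_f}\big),\qquad \mathbb E R_f\ge\log\frac1{y_f}-(1-y_f).
$$

Since $\mathbb E|A|\le\kappa'S$, we obtain

$$
\kappa'S\ge\sum_f\Big[\log\frac1{y_f}+y_f-o_f+(d_f-1)p_f\Big]. \tag{14}
$$

Fix $f$ and drop the subscript. We have $o\le y$, and the Harris inequality gives $o\ge y(1-p)$. Thus $s=o/y$ lies in $[0,1]$ and $p\ge1-s$. The bracket in (14) is therefore at least

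$$
s\log\frac1y+(1-s)\Big(\log\frac1y+y+d-1\Big)\ \ge\ s\,\psi_d(y)+(1-s)\,\psi_d(0)\ \ge\ \psi_d(o).
$$

The first inequality uses $\log(1/y)\ge\psi_d(y)$, $\log(1/y)+y\ge1$, and $\psi_d(0)=d$. The second uses convexity. Finally, $\psi_{d_f}(o_f)\ge\psi_{d_f}(P_o(f))$, which proves (5). ∎

**Proof of the corollaries.** The numbers $t_f=\psi_{d_f}(P_o(f))$ are feasible in (6) with $T=\kappa'S$, and $\phi_{d_f}(t_f)=P_o(f)$. This proves Corollary 1.1.

Since $P_o(f)\ge e^{-\kappa'}$, these numbers also satisfy $t_f\le\kappa'$. So every coded policy has outage at least the minimum of $\sum_fP_r(f)\phi_{d_f}(t_f)$ over the polytope

$$
\Big\{0\le t_f\le\kappa',\ \sum_ft_f\le\kappa'S\Big\}.
$$

The point $t_f^*=\kappa'P_c^*(f)$ minimizes $\sum_fP_r(f)e^{-t_f}$ over the same polytope. If $t_f^*\le d_f-1$ for all $f$, the two convex objectives have the same value and gradient at $t^*$. Hence $t^*$ minimizes both, which proves Corollary 1.2. ∎

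## Appendix C: Proof of Theorem 2 and Corollary 2.1

Choose a minimizer of (6) with $t_f\le d_f$ for all $f$. If two coordinates lie in their open intervals $(d_f-1,d_f)$, the objective is affine under transfers between them. We can then move one of them to an endpoint without increasing the objective. So we may assume that at most one such coordinate remains, and we round it up to $d_f$. Now $\sum_ft_f\le T+1$, and the objective is at most $\Phi(T)$.

**Coded datasets.** For each degree $d$, split the datasets with $t_f=d_f=d$ into as few blocks as possible of size at most

$$
K_d=\lfloor(1-\epsilon)\kappa'/d\rfloor+1 .
$$

Following [6], assign distinct field elements $z_h$ to the datasets of a block. Let $U(z)$ be the polynomial of degree less than the block size with $U(z_h)=W_h$. Each BS draws one point $z$ uniformly from $[0,1]$ and stores $U(z)$ for every block.

The polynomial $g(U(z))$ has degree at most $d(K_d-1)\le(1-\epsilon)\kappa'$. The points drawn by the BSs are almost surely distinct. So if $N>(1-\epsilon)\kappa'$, interpolation yields $g(U(z_f))=g(W_f)$. By the Poisson Chernoff bound, this fails with probability at most $e^{-\epsilon^2\kappa'/2}$.

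Over $\mathbb F_q$, draw $z$ uniformly from the field. Two reachable BSs then share a point with probability at most $\mathbb E\binom N2/q=\kappa'^2/(2q)$.

**Uncoded datasets.** Every other dataset has $t_f\le d_f-1$ and is cached with probability $t_f/\kappa'\le1$. Its outage probability is $e^{-t_f}=\phi_{d_f}(t_f)$.

**Cache size.** We have $K_d\ge(1-\epsilon)\kappa'/d$, and there are at most $\bar d$ distinct degrees. The number of blocks plus the sum of the uncoded caching probabilities is therefore at most

$$
\frac{T+1}{(1-\epsilon)\kappa'}+\bar d=S.
$$

The sampling rule of [2] realizes any probabilities in $[0,1]$ with sum at most an integer $n$ using $n$ slots. So the policy fits in the cache, and (7) follows.

**The corollary.** The function $\Phi$ is convex with $\Phi(0)=1$. Hence $\Phi(\theta\kappa'S)\le\Phi(\kappa'S)+1-\theta$ for $0\le\theta\le1$. Take $\theta=T/(\kappa'S)$ and $\epsilon=\sqrt{\log\kappa'/\kappa'}$. Then

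$$
1-\theta\le\epsilon+\frac{\bar d}{S}+\frac1{\kappa'S},
$$

and both $1/(\kappa'S)$ and $e^{-\epsilon^2\kappa'/2}$ are at most $\epsilon$. This gives (8). If $T<0$, the right side of (8) exceeds one and there is nothing to prove. ∎

## Appendix D: Proof of Theorem 3

For $0<\nu\le1/\beta$, define

$$
t_\nu(x)=\begin{cases}d,&x\le\beta\nu,\\ [\gamma\log(\nu/x)]^+,&x>\beta\nu.\end{cases}
$$

As in (9), $t_\nu(x)$ minimizes $x^{-\gamma}\phi_d(t)+\nu^{-\gamma}t$ over $t\ge0$. Therefore $t_f=t_\nu(f/M)$ solves (6) for the budget $T_\nu=\sum_ft_\nu(f/M)$.

The function $x^{-\gamma}\phi_d(t_\nu(x))$ equals $0$ on $(0,\beta\nu]$, equals $\nu^{-\gamma}$ on $(\beta\nu,\nu]$, and equals $x^{-\gamma}$ beyond $\nu$. It and $t_\nu$ are bounded and piecewise continuous, so Riemann sums give

$$
\frac{T_\nu}M\to k(\nu)=\int_0^1t_\nu(x)\,dx,\qquad HM^{\gamma-1}\Phi(T_\nu)\to v(\nu)=\int_0^1x^{-\gamma}\phi_d(t_\nu(x))\,dx .
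$$

For $\nu\le1$, integration gives

$$
k(\nu)=b\nu,\qquad v(\nu)=\frac{1-b\nu^{1-\gamma}}{1-\gamma}.
$$

For $1\le\nu\le1/\beta$, put $\xi=\beta\nu$. Then $k(\nu)$ is the right side of (11), whose derivative in $\xi$ is $1-\gamma+\gamma/\xi\ge1$. Also,

$$
v(\nu)=(1-\xi)\,\xi^{-\gamma}e^{-(d-1)}=(1-\xi)\,e^{\gamma+(1-\gamma)\xi-k(\nu)} .
$$

Thus $k$ increases continuously from $0$ to $d$, and $v(\nu)=u(k(\nu))$ with $u$ continuous. Since $\Phi$ is nonnegative and nonincreasing, it follows that $HM^{\gamma-1}\Phi(T)\to u(\tau)$ whenever $T/M\to\tau>0$.

Corollary 1.1 now gives $\liminf HM^{\gamma-1}P_o^*\ge u(\kappa_{\rm T})$. For fixed $\epsilon$, our assumptions imply $HM^{\gamma-1}e^{-\epsilon^2\kappa'/2}\to0$. Theorem 2 then gives $\limsup HM^{\gamma-1}P_o^*\le u((1-\epsilon)\kappa_{\rm T})$, and we let $\epsilon\to0$. For $\gamma<1$, note that $HM^{\gamma-1}\to1/(1-\gamma)$. ∎

## Appendix E: Proof of Theorem 4

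We adapt the partition argument behind the impossibility of $d$-multiplicative secret sharing [12]. Assign each reachable BS uniformly at random to one of $d$ groups. The groups are independent Poisson processes, each with mean size $\kappa'/d$.

Let $h_f$ be the probability that the symbols stored in a given group do not determine $W_f$. Since $n$ linear combinations determine at most $n/L$ datasets,

$$
\sum_f(1-h_f)\le\kappa'S/d .
$$

With probability $h_f^d$, no group determines $W_f$. In that case, for each group $j$ there is a library $w^j$ with $w^j_f\ne0$ on which all symbols stored by group $j$ vanish. Since $|\mathbb F|>d$, some linear form $\ell$ is nonzero on all of $w_f^1,\dots,w_f^d$.

For a function $G$ of the library, consider

$$
\sum_{J\subseteq[d]}(-1)^{d-|J|}\,G\Big(\sum_{j\in J}w^j\Big).
$$

This is zero for any reply from group $j$, because that reply is unchanged by adding $w^j$. It is therefore zero for the sum of all replies. For $G=\ell(W_f)^d$, however, it equals $d!\prod_j\ell(w_f^j)\ne0$. So task $f$ is not served, and $P_o(f)\ge h_f^d$. This proves the second inequality in (13).

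The first inequality follows from $1-e^{-x}\ge(1-1/e)\min\{x,1\}$ and $\psi_d(o)\le\min\{d,\log(1/o)\}$.

Finally, Jensen's inequality gives $\frac1M\sum_fP_o(f)\ge([1-\kappa_{\rm T}/d]^+)^d$. For $\gamma<1$, every $P_r(f)$ is at least $(1-\gamma)/M$, which gives the last claim. ∎

## Appendix F: Useful Lemmas

We use the notation of Appendix B. A nonempty list $X$ is *$j$-connected* if it has no partition into nonempty lists $X_1,X_2$ with $\langle X_1\rangle_j\cap\langle X_2\rangle_j=\{0\}$. This is connectivity of the matroid of the tensors $a^{\otimes j}$, and we use three standard facts about it [14, Ch. 4]:

- Every list splits into $j$-connected *components* whose spans $\langle\cdot\rangle_j$ form a direct sum.
- Every $j$-connected sublist lies in one component.
- A list whose tensors are minimally dependent is $j$-connected.

Moreover, a $d$-connected list is $j$-connected for all $1\le j\le d$. Indeed, $\langle X_i\rangle_d\subseteq\langle X_i\rangle_j\otimes(\mathbb F^M)^{\otimes(d-j)}$, so a separation in degree $j$ is also one in degree $d$.

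For $Y=\emptyset$, the following lemma is a case of [11, Thm. 3.3].

*Lemma 1:* Let $j\ge2$, let $X$ be $j$-connected, and let $Y\subseteq X$. Then

$$
r_j(X\mid Y)\ge r_{j-1}(X\mid Y)+r_1(X\mid Y)-\mathbf 1[Y=\emptyset].
$$

*Proof:* The case $Y=\emptyset$ follows from the case $|Y|=1$, since one vector has rank one in every degree. The case $Y=X$ is trivial. Otherwise, conditional ranks add along a chain of sublists. By induction on $|X\setminus Y|$, it suffices to find a nonempty $E\subseteq X\setminus Y$ with

$$
r_j(E\mid Y)\ge r_{j-1}(E\mid Y)+r_1(E\mid Y).
$$

By connectivity, there is a nonzero tensor $\tau=\sum_{a\in E}c_aa^{\otimes j}\in\langle Y\rangle_j$ with $E\subseteq X\setminus Y$. Choose it with $|E|$ smallest, so that all $c_a\ne0$.

Suppose $\tau'=\sum_{a\in E}c'_aa^{\otimes j}$ also lies in $\langle Y\rangle_j$. For each $a\in E$, the combination $\tau'-(c'_a/c_a)\tau$ lies in $\langle Y\rangle_j$ and omits $a$, so it is zero by minimality. Since $\tau\ne0$, the ratio $c'_a/c_a$ does not depend on $a$. Thus $c'$ is a multiple of $c$, and

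$$
r_j(E\mid Y)=|E|-1 .
$$

Now view $\tau$ in $V\otimes\mathbb F^M$, where $V=(\mathbb F^M)^{\otimes(j-1)}$. Reducing the first factor modulo $\langle Y\rangle_{j-1}$ gives

$$
\sum_{a\in E}c_a\,\overline{a^{\otimes(j-1)}}\otimes a=0 .
$$

Since all $c_a\ne0$, Sylvester's rank inequality yields $r_{j-1}(E\mid Y)+r_1(E)\le|E|$.

Finally, the nonzero tensor $\tau$ lies in both $V\otimes\langle E\rangle_1$ and $V\otimes\langle Y\rangle_1$. Hence $\langle E\rangle_1\cap\langle Y\rangle_1\ne\{0\}$, and so $r_1(E\mid Y)\le r_1(E)-1$. Combining the three relations proves the claim. ∎

*Lemma 2:* If $d_1\ge\dots\ge d_M$, then for every list $A$,

$$
\sum_fr_{d_f}(A_f\mid A_{>f})\ge\sum_f\big(\mathbf 1_{\mathcal U_f}+(d_f-1)\mathbf 1_{\mathcal I_f}\big).
$$

*Proof:* Let $m_j$ be the number of tasks with $d_f\ge j$. Write $r_{d_f}=r_1+\sum_{j=2}^{d_f}(r_j-r_{j-1})$ and telescope over $f$. The left side becomes

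$$
r_1(A)+\sum_{j=2}^{\bar d}\big[r_j(A\mid A_{>m_j})-r_{j-1}(A\mid A_{>m_j})\big]. \tag{15}
$$

If $\mathcal U_f$ holds, then $e_f^{\otimes i}\in\langle A\rangle_i$ for all $1\le i\le d_f$. To see this, apply the $f$th coordinate functional to $d_f-i$ tensor factors of a representation. In particular, $r_1(A)\ge\sum_f\mathbf 1_{\mathcal U_f}$. It remains to show that the $j$th bracket in (15) is at least $\sum_{f\le m_j}\mathbf 1_{\mathcal I_f}$.

Fix $j$, and put $m=m_j$ and $Y=A_{>m}$. Form $A'$ by adjoining to $A$ one copy of $e_f$ for each $f\le m$ for which $\mathcal U_f$ holds. By the previous paragraph, this changes neither $r_j$ nor $r_{j-1}$.

Let $X$ range over the $j$-components of $A'$. The direct sum decomposition and submodularity of rank give

$$
r_j(A'\mid Y)=\sum_Xr_j(X\mid X\cap Y),\qquad r_{j-1}(A'\mid Y)\le\sum_Xr_{j-1}(X\mid X\cap Y).
$$

By Lemma 1, the bracket is at least $\sum_X\Delta_X$, where

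$$
\Delta_X=r_1(X\mid X\cap Y)-\mathbf 1[X\cap Y=\emptyset]\ge0 .
$$

Let $\pi$ be the projection onto the first $m$ coordinates. It annihilates $Y$, so $\Delta_X\ge\dim\pi\langle X\rangle_1-1$.

Let $k_X$ count the indices $f\le m$ for which $\mathcal I_f$ holds and the adjoined $e_f$ lies in $X$. Suppose $k_X\ge1$, and let $f$ be the smallest such index. Take a minimal representation witnessing $\mathcal I_f$. Its support together with the adjoined $e_f$ is minimally dependent in degree $d_f$. This list is therefore $d_f$-connected, hence $j$-connected, and so it lies in $X$.

Consequently, $X$ contains a vector of level less than $f$. Its projection lies outside the span of the $k_X$ unit vectors just counted. Thus $\dim\pi\langle X\rangle_1\ge k_X+1$, and $\Delta_X\ge k_X$. Summing over $X$ completes the proof. ∎

*Lemma 3:* The redundancy $R_f=|A_f|-r_{d_f}(A_f\mid A_{>f})$ satisfies

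$$
\mathbb ER_f\ge\log(1/y_f)-(1-y_f).
$$

*Proof:* Give the reachable BSs independent uniform labels in $[0,1]$. The labelled caches still form a Poisson process.

Every representation of $f$ supported on $A_{\ge f}$ uses a vector of level $f$, because vectors of higher level have zero $f$th coordinate. Among the BSs that contribute level-$f$ vectors to its support, call the one with the largest label its *root*. Let $Z$ be the number of BSs that are the root of at least one such representation. Then $\mathcal V_f=\{Z\ge1\}$.

Choose one representation for each root and restrict it to $A_f$. These $Z$ vectors are linearly independent, because their roots are distinct. They all have the same image under the linear map

$$
(c_a)_{a\in A_f}\ \mapsto\ \sum_{a\in A_f}c_aa^{\otimes d_f}\pmod{\langle A_{>f}\rangle_{d_f}},
$$

whose kernel has dimension $R_f$. Taking differences gives

$$
R_f\ge Z-\mathbf 1_{\mathcal V_f}. \tag{16}
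$$

Now divide $[0,1]$ into $n>\kappa'$ equal intervals. Let $\mathcal B_i$ be the event that some root has its label in the $i$th interval. Adding BSs preserves every representation and its root, so $\mathcal B_i$ is increasing. Also, $\mathbb P[\mathcal B_i]\le\kappa'/n$ and $\sum_i\mathbb P[\mathcal B_i]\le\mathbb EZ$. The Harris inequality and $\log(1-x)\ge-x/(1-x)$ give

$$
y_f=\mathbb P\Big[\bigcap_i\mathcal B_i^c\Big]\ge\prod_i\big(1-\mathbb P[\mathcal B_i]\big)\ge\exp\Big(-\frac{\mathbb EZ}{1-\kappa'/n}\Big).
$$

Letting $n\to\infty$ shows that $\mathbb EZ\ge\log(1/y_f)$. Taking expectations in (16) proves the lemma. ∎
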